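# A Short Proof of Strong Convergence for Equilibrium Problems and Nonexpansive Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Cheng (2014) proved that an anchored iteration in a Hilbert space converges strongly to a common solution of a monotone equilibrium problem and the fixed point problem of a nonexpansive semigroup, provided that such a solution exists. We give a short, self-contained proof of their theorem under the same assumptions on the bifunction and the semigroup. The proof applies one elementary scalar lemma twice and has no asymptotic regularity step. Of the asymptotic conditions on the parameters, it needs only $\alpha_n\to0$, $\sum\alpha_n\beta_n=\infty$, $\inf r_n>0$, and $t_n\to\infty$.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. By a nonexpansive semigroup on $C$ we mean a family $\mathcal S=\{T(s):s\ge0\}$ of self-mappings of $C$ such that, for all $s,t\ge0$ and $x,y\in C$,

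(i) $T(0)x=x$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(s)x-T(s)y\|\le\|x-y\|$;

(iii) the orbit $s\mapsto T(s)x$ is continuous.

The points fixed by every $T(s)$ form the set $F(\mathcal S)$.

For a bifunction $f:C\times C\to\mathbb R$, put
$$\mathrm{EP}(f)=\{w\in C: f(w,y)\ge0\ \text{ for all } y\in C\}.$$
This is the solution set of the equilibrium problem of Blum and Oettli [1]. The customary hypotheses are that, for all $x,y,z\in C$,

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Nakajo and Takahashi [2] approximated points of $F(\mathcal S)$ by combining integral means with projections. Buong and Duong [3] used the same means to obtain weak convergence to a point of $\Omega:=F(\mathcal S)\cap\mathrm{EP}(f)$. To obtain strong convergence, Wu and Cheng [4] fixed $u\in H$ and $x_1\in C$ and considered the scheme

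$$
\begin{gathered}
y_n=\alpha_nu+(1-\alpha_n)x_n,\\
z_n\in C,\qquad f(z_n,y)+\frac1{r_n}\langle y-z_n,z_n-y_n\rangle\ge0\quad\forall y\in C,\\
\sigma_n=\frac1{t_n}\int_0^{t_n}T(s)z_n\,ds,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_n\sigma_n,
\end{gathered}\tag{1}
$$

where $\alpha_n,\beta_n\in(0,1)$ and $r_n,t_n>0$. Their main result [4, Theorem 7] says that $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $u$ if (A1)–(A4) hold, $\Omega\ne\emptyset$, and

$$
\begin{gathered}
\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\\
\inf_n r_n>0,\qquad |r_{n+1}-r_n|\to0,\qquad t_n\to\infty,\qquad \frac{|t_{n+1}-t_n|}{t_{n+1}}\to0.
\end{gathered}\tag{2}
$$

Much of their proof is spent showing that residuals such as $\sigma_n-x_n$ and $T(s)z_n-z_n$ tend to zero. The general method for anchored iterations developed by Maingé [5], Aoyama, Kimura, and Kohsaka [6], and Saejung and Yotkaew [7] also rests on residuals. It controls them along indices selected by a case analysis.

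In this paper we prove Wu and Cheng's theorem, under weaker conditions than (2), without estimating any residual of the semigroup. Whether $T(h)w=w$ can be tested with a single *affine* function, and an affine function commutes with both averages in the last line of (1). The scalar lemma that finishes the proof therefore also shows that every weak cluster point of $\{x_n\}$ lies in $F(\mathcal S)$.

Several ingredients are borrowed. Averaging the nonexpansiveness inequality along an orbit is classical in nonlinear ergodic theory [8, 9]. The idea that Mann iterates inherit approximate invariance from ergodic means goes back at least to Atsushiba and Takahashi [10]. Keeping a negative term, divided by $\alpha_n$, inside the scalar recursion is also a known device. We recall it from work of Wang and Xu on split problems (see [11]) and have not traced its first appearance. Our contribution is to run the affine function through the recursion (1) and to combine this with that device.

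## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. We use three textbook facts about $H$. Bounded sequences have weakly convergent subsequences. Closed convex sets are weakly closed, so lower semicontinuous convex functions on $C$ are weakly lower semicontinuous. Finally, the metric projection $P_Ku$ of $u$ onto a nonempty closed convex set $K$ is the unique $p\in K$ with

$$\langle u-p,w-p\rangle\le0\quad\forall w\in K.\tag{3}$$

For $a,b\in H$, the function

$$x\longmapsto\|x-a\|^2-\|x-b\|^2=2\langle x,b-a\rangle+\|a\|^2-\|b\|^2\tag{4}$$

is continuous and affine. A point $x\in C$ is fixed by $T(s)$ if and only if $\|x-T(s)v\|^2-\|x-v\|^2\le0$ for every $v\in C$ (for sufficiency, take $v=x$). Hence $F(\mathcal S)$ is closed and convex.

We need two known lemmas, and we prove both. The first is Xu's lemma without a sign condition, and the second is Minty's argument.

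**Lemma 1** (cf. [12] and [13, Lemma 2.12]). *Let $\{a_n\}$ and $\{b_n\}$ be real sequences with $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in[0,1]$ and $\sum_n\gamma_n=\infty$. If $\limsup_n b_n\le0$, then $\limsup_n a_n\le0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ with $b_n\le\varepsilon$ for $n\ge N$. For these $n$ we have $a_{n+1}-\varepsilon\le(1-\gamma_n)(a_n-\varepsilon)$, and so
$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-\gamma_k)\longrightarrow0.\qquad\square$$

**Lemma 2** (cf. [1]). *Under (A1)–(A4),*
$$\mathrm{EP}(f)=\{w\in C:f(y,w)\le0\ \text{ for all }y\in C\}.$$
*In particular, $\mathrm{EP}(f)$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from (A2). Conversely, let $w$ belong to the right-hand side. For $y\in C$ and $0<t\le1$, put $v_t=ty+(1-t)w$. By (A1) and (A4),
$$0=f(v_t,v_t)\le tf(v_t,y)+(1-t)f(v_t,w)\le tf(v_t,y).$$
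Thus $f(v_t,y)\ge0$, and (A3) gives $f(w,y)\ge0$. The last assertion follows from (A4). $\square$

## 3. Strong Convergence Theorems

The theorem below applies to any sequences satisfying (1). The scheme can always be carried out, since under (A1)–(A4) its second line has a solution $z_n$ for every $y_n\in H$ and $r_n>0$ [1]. The proof does not use this fact. Note that $\sigma_n,x_n\in C$, because $C$ is closed and convex.

**Theorem 3.** *Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), and let $\mathcal S$ be a nonexpansive semigroup on $C$ with $\Omega=F(\mathcal S)\cap\mathrm{EP}(f)\neq\emptyset$. Let $u\in H$ and $x_1\in C$. Suppose that (1) holds with $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, and $r_n,t_n>0$ such that*

$$\alpha_n\to0,\qquad\sum_n\alpha_n\beta_n=\infty,\qquad\inf_nr_n>0,\qquad t_n\to\infty.\tag{5}$$

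*Then $x_n\to P_\Omega u$.*

*Proof.* The set $\Omega$ is closed and convex. The hypotheses and the scheme are invariant under translation, so we place the origin at $P_\Omega u$. Then $\|T(s)x\|\le\|x\|$ and $f(x,0)\le0$ for $x\in C$, and (3) reads

$$\langle u,w\rangle\le0\quad\forall w\in\Omega.\tag{6}$$

Taking $y=0$ in (1) gives $\langle z_n,y_n-z_n\rangle\ge-r_nf(z_n,0)\ge0$. Hence

$$\|\sigma_n\|^2\le\|z_n\|^2\le\|y_n\|^2-\|y_n-z_n\|^2.\tag{7}$$

By induction, $x_n$, $y_n$, and $z_n$ have norm at most $R:=\max\{\|u\|,\|x_1\|\}$.

*Step 1. Every weak cluster point $w$ of $\{x_n\}$ lies in $F(\mathcal S)$.*

We have $w\in C$ and $\|w\|\le R$. Fix $h\ge0$ and put
$$\ell(x)=\|x-T(h)w\|^2-\|x-w\|^2,\qquad g_n(s)=\|T(s)z_n-T(h)w\|^2\in[0,4R^2].$$
Since $T(h)$ is nonexpansive, $g_n(s+h)\le\|T(s)z_n-w\|^2$. Thus $\ell(T(s)z_n)\le g_n(s)-g_n(s+h)$. By (4), $\ell$ is continuous and affine, so averaging over $s\in[0,t_n]$ gives

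$$\ell(\sigma_n)\le\frac1{t_n}\left(\int_0^hg_n(s)\,ds-\int_{t_n}^{t_n+h}g_n(s)\,ds\right)\le\frac{4R^2h}{t_n}\longrightarrow0.\tag{8}$$

Moreover, $\ell(x_{n+1})=(1-\beta_n)\ell(x_n)+\beta_n\ell(\sigma_n)$ and $\sum_n\beta_n=\infty$. The weak continuity of $\ell$ and Lemma 1 now yield
$$\|w-T(h)w\|^2=\ell(w)\le\limsup_n\ell(x_n)\le0.$$

*Step 2. The sequence $\{x_n\}$ converges strongly to $0$.*

We have
$$\|y_n\|^2-2\alpha_n\langle u,y_n\rangle\le\|y_n-\alpha_nu\|^2\le(1-\alpha_n)\|x_n\|^2.$$
Inserting this and (7) into $\|x_{n+1}\|^2\le(1-\beta_n)\|x_n\|^2+\beta_n\|\sigma_n\|^2$, we get

$$\|x_{n+1}\|^2\le(1-\alpha_n\beta_n)\|x_n\|^2+\alpha_n\beta_nb_n,\qquad b_n:=2\langle u,y_n\rangle-\frac{\|y_n-z_n\|^2}{\alpha_n}.\tag{9}$$

By Lemma 1, it suffices to show that $\limsup_nb_n\le0$.

Suppose instead that $b_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_n\rightharpoonup w$ along it, and from now on $n$ runs through this subsequence. Since $b_n\ge0$, we have $\|y_n-z_n\|^2\le2R^2\alpha_n\to0$. Also $\|y_n-x_n\|\le2R\alpha_n\to0$. Hence $y_n\rightharpoonup w$ and $z_n\rightharpoonup w$. For every $y\in C$, it follows from (A4), (A2), (1), and $\inf_n r_n>0$ that
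$$f(y,w)\le\liminf_nf(y,z_n)\le\liminf_n\frac{\langle y-z_n,z_n-y_n\rangle}{r_n}=0.$$
So $w\in\Omega$, by Lemma 2 and Step 1. But
$$2\langle u,w\rangle=\lim_n2\langle u,y_n\rangle\ge\varepsilon,$$
which contradicts (6). $\square$

*Remark 4.* Conditions (2) imply (5), because $\sum_n\alpha_n=\infty$ and $\liminf_n\beta_n>0$ give $\sum_n\alpha_n\beta_n=\infty$. Theorem 3 therefore contains [4, Theorem 7] in full. The converse implication fails. For example, take
$$\alpha_n=\frac1{n+1},\qquad\beta_n=\begin{cases}1,&n\text{ even},\\1/n,&n\text{ odd},\end{cases}\qquad r_n=2+(-1)^n,\qquad t_n=nr_n.$$
These parameters satisfy (5), but they violate both bounds on $\beta_n$ and both difference conditions in (2).

*Remark 5.* The condition $\sum_n\alpha_n\beta_n=\infty$ cannot be dropped. If $C=H$, $f=0$, and every $T(s)$ is the identity, then $P_\Omega u=u$ and $x_{n+1}-u=(1-\alpha_n\beta_n)(x_n-u)$. When $x_1\ne u$ and $\alpha_n\beta_n<1$ for all $n$, convergence to $u$ forces the series to diverge.

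The minimum-norm result [4, Corollary 10] extends in the same way.

**Corollary 6.** *Let $\mathcal S$ be a nonexpansive semigroup on $C$ with $F(\mathcal S)\ne\emptyset$. Let $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, and $t_n>0$ satisfy $\alpha_n\to0$, $\sum_n\alpha_n\beta_n=\infty$, and $t_n\to\infty$. If $x_1\in C$ and*
$$x_{n+1}=(1-\beta_n)x_n+\frac{\beta_n}{t_n}\int_0^{t_n}T(s)P_C[(1-\alpha_n)x_n]\,ds,$$
*then $x_n\to P_{F(\mathcal S)}0$.*

*Proof.* By (3), the points $z_n=P_Cy_n$ satisfy (1) with $f=0$, $u=0$, and $r_n=1$. Apply Theorem 3. $\square$

## 4. A Note on the Earlier Arguments

The proof in [4] uses six quoted lemmas and Opial's condition. The table shows what becomes of each.

| Tool in [4] | In the present proof |
|---|---|
| Existence of the resolvent (Lemma 1) | Not used for convergence |
| Properties of the resolvent and of $\mathrm{EP}(f)$ (Lemma 2) | Replaced by setting $y=0$ in (1) and by Minty's argument, which [4] also needs |
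| Dependence of the resolvent on $r$ (Lemma 3) | Not needed |
| Shimizu–Takahashi uniform ergodic lemma (Lemma 4) and Opial's condition | Replaced by Step 1 |
| Suzuki's lemma (Lemma 5) | Not needed |
| Xu's lemma (Lemma 6) | Proved as our Lemma 1 |

The estimates (16)–(20) and (28)–(32) of [4], which establish $x_{n+1}-x_n\to0$ and $T(s)z_n-z_n\to0$, have no counterpart here.

We know of no other published proof of this particular theorem. The closest general result we know is [6, Theorem 4.1], whose Hilbert space form is [14, Theorem 5.3]. It concerns the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)S_nx_n$ for a strongly quasinonexpansive sequence $\{S_n\}$ satisfying condition (Z). This condition says that the weak cluster points of any bounded sequence $\{v_n\}$ with $S_nv_n-v_n\to0$ are common fixed points.

To adapt that method to (1), one would take $S_n=(1-\beta_n)I+\beta_nU_n$, where $U_n$ is the mapping $y_n\mapsto\sigma_n$. This avoids the difference conditions in (2), but it leaves three tasks:

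1. Control $\sigma_n-x_n$, normally through the term $\beta_n(1-\beta_n)\|\sigma_n-x_n\|^2$.
2. Select suitable indices by Maingé's case analysis, or by the lemma of [7] that packages it.
3. Verify condition (Z) for the composition of the integral means with the resolvents.

Our proof omits the first two tasks, and it reduces the semigroup part of the third to the telescoping estimate (8) and a second use of Lemma 1. It also covers cases in which condition (Z) is false for these mappings. Indeed, if $\beta_n\to0$ and $\Omega\ne C$, then $S_nv-v\to0$ for every $v\in C\setminus\Omega$, yet Theorem 3 applies whenever (5) holds.
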